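\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{splicing}{Splicing algorithm}
\newtheorem*{search}{Component search}

\newcommand{\bigO}{\mathcal O}
\newcommand{\Gs}{G^{*}}
\newcommand{\smax}{s_{\max}}
\newcommand{\opt}{\operatorname{opt}}

\title{Exact discovery is polynomial precisely for\\
Bayesian networks with logarithmic components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding the highest-scoring Bayesian network is NP-hard, but one may hope to find it quickly, and to know that it is optimal, when it happens to be simple. We determine which optimal networks permit this for general decomposable scores. Let $p$ be the number of variables and $k$ the size of the largest connected component of the optimum. We give a deterministic algorithm which finds and certifies the optimum among all directed acyclic graphs in time $2^{k+\bigO(\sqrt k\log k)}p^{\bigO(1)}$. It is told neither $k$ nor the components, and it only queries the scores of best parent sets. Its main step uses minimum cuts to splice two networks into one, keeping every component that either had right without identifying those components. Conversely, \emph{every} directed acyclic graph with a component of $k\ge2$ nodes is the unique optimum of a score on which exact discovery needs $2^{\Omega(k)}$ queries, and at least $(k-1)2^{k-2}$ if the component has one sink. The base $2$ is therefore optimal, and a class of optima admits polynomial exact discovery if and only if its components have logarithmic size. Under the exponential time hypothesis, the converse extends to explicit score tables. Polynomial time for logarithmic components had been asserted by Rios, Moffa and Kuipers for a divide-and-conquer algorithm. We show that their algorithm can take exponential time already for $k=3$.
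\end{abstract}

\section{Introduction}\label{sec:intro}

Score-based causal discovery looks for the directed acyclic graph (DAG) on $p$ variables that best fits the data. The problem is NP-hard \citep{chickering}, and dynamic programming over subsets of the variables solves it in time $2^pp^{\bigO(1)}$ \citep{koivisto,silander}. Better guarantees usually come from a restriction made in advance. One can restrict the graph of permitted edges \citep{ordyniak,ganian}, or ask for the best network of a given kind, such as a tree \citep{chow} or a network with few edges \citep{gruttemeier}. Asking for small connected components does not help: finding the best network whose components have at most three nodes is NP-hard \citep{gruttemeier}, and recent work on polytrees with bounded components gives approximations \citep{harviainen}.

\citet{rios} proposed a different kind of guarantee. The algorithm must always return the best of all networks, and it should be fast whenever that network turns out to be sparse. They obtained this for matchings. They also stated that their divide-and-conquer algorithm is polynomial whenever the components of the optimum have $\bigO(\log p)$ nodes. That argument assumes that the sets of nodes merged by the algorithm grow no larger than the components of the optimum, and we will see that this can fail. To our knowledge, no bound of the form $f(k)p^{\bigO(1)}$ in the size $k$ of the largest component has been proved.

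Their proposal raises a question: for which optimal networks is fast exact discovery possible, and how fast can it be? We show that $k$ decides the answer. Time $2^{k+o(k)}p^{\bigO(1)}$ always suffices, so that not knowing the components costs only a subexponential factor in $k$ and a polynomial factor in $p$. In the other direction, $2^{\Omega(k)}$ queries can be necessary whatever the shape of the component, be it a path, a star or a dense graph.

Section~\ref{sec:small} explains why an optimum with small components is easy to certify, and gives an example on which divide-and-conquer is slow to find it. Section~\ref{sec:algorithm} develops the new algorithm, whose guarantee is Theorem~\ref{th:main}. Section~\ref{sec:limits} proves the lower bounds and the resulting characterisation, Corollary~\ref{cor:dichotomy}. We close with a discussion in Section~\ref{sec:discussion}.

\subsection{Preliminaries}

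Let $V=\{1,\dots,p\}$. Each node $v$ has a collection of \emph{permitted} parent sets $P\subseteq V\setminus\{v\}$, including the empty set, with real local scores $\sigma(v,P)$. An \emph{assignment} $G$ on $A\subseteq V$ chooses a permitted parent set $G(v)$ for each $v\in A$ without creating a directed cycle. The parents may lie outside $A$. Its score is $\sum_{v\in A}\sigma(v,G(v))$. A \emph{network on $S$} is an assignment on $S$ with all parents in $S$, and an \emph{optimum} is a network on $V$ of maximum score. A set is \emph{ancestral} in $G$ if it contains the parents of all its members. Components are those of the underlying undirected graph, and $\kappa(G)$ is the size of the largest.

Following \citet{rios}, for $v\notin S$ we write
\[
s(v\mid S)=\max_{P\subseteq S\text{ permitted}}\sigma(v,P),
\]
and $\smax(A\mid B)$ is the best score of an assignment on $A$ with parents in $A\cup B$. Algorithms access the scores through \emph{queries} for $s(v\mid S)$. A query counts as one step, as does an addition, subtraction or comparison of scores. Queries take polynomial time when the in-degree is bounded or the permitted sets are listed explicitly, but we assume neither. An algorithm is \emph{exact} if it returns an optimum on every input.

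We break ties by a fixed rule. Refine $\sigma(v,P)$ to the pair
\begin{equation}\label{eq:refine}
\Bigl(\sigma(v,P),\ -\sum_{u\in P}2^{pv+u}\Bigr),
\end{equation}
where pairs are added coordinatewise and compared lexicographically. Every edge has its own power of two, so \emph{different assignments on the same set have different refined scores}. The best refined parent set within $S$ takes $|S|+1$ queries to find: scan $S$ in decreasing order, deleting a node whenever doing so leaves $s(v\mid S)$ unchanged. Sections~\ref{sec:certify} and~\ref{sec:algorithm} use refined scores throughout, with the same notation.

Let $\Gs$ be the unique optimum for the refined scores. It is also optimal for the original ones, and we put $k=\kappa(\Gs)$. If the optimum is unique up to Markov equivalence, then all optima have the same skeleton and $k$ does not depend on the rule.

\section{Exact discovery with small components}\label{sec:small}

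\subsection{Certifying the optimum}\label{sec:certify}

A component of the optimum gains nothing from parents outside it, even when its nodes may be reordered. We need this property for parts of components as well.

\begin{definition}
A set $A\subseteq S$ is \emph{closed in $S$} if the best assignment on $A$ with parents in $S$ has all its parents in $A$. A network on $S$ \emph{solves} this closed set if it agrees with that assignment on $A$.
\end{definition}

\begin{lemma}\label{lem:closed}
Let $C$ be a component of $\Gs$, let $A\subseteq C$ be ancestral in $\Gs$, and let $S\subseteq V$ satisfy $S\cap C=A$. Then $A$ is closed in $S$, and its best assignment is the restriction of $\Gs$.
\end{lemma}
\begin{proof}
Take any assignment on $A$ with parents in $S$ and substitute it into $\Gs$. In the sequence of sets $V\setminus C$, $A$, $C\setminus A$, no edge leads from a later set to an earlier one, and no set contains a cycle. The result is a network, so the substitution cannot raise the score. The restriction of $\Gs$, whose parents lie in $A$, is therefore the best assignment.
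\end{proof}

For a partition $C_1,\dots,C_j$ of $V$, every network has score at most
\begin{equation}\label{eq:bound}
\sum_{i=1}^{j}\smax(C_i\mid V\setminus C_i),
\end{equation}
since it restricts to an assignment on each part. This bound is used by \citet{yuan} and \citet{rios}, and it gives a test for optimality.

\begin{corollary}\label{cor:test}
A network $G$ on $V$ equals $\Gs$ if and only if each of its components $C$ has score $\smax(C\mid V\setminus C)$. This can be tested in time $2^{\kappa(G)}p^{\bigO(1)}$.
\end{corollary}
\begin{proof}
Sufficiency follows from \eqref{eq:bound}, and necessity from Lemma~\ref{lem:closed} with $A=C$ and $S=V$. The usual recursion over subsets $A\subseteq C$,
\[
F(\emptyset)=0,\qquad
F(A)=\max_{v\in A}\Bigl\{F(A\setminus\{v\})+s\bigl(v\mid (V\setminus C)\cup(A\setminus\{v\})\bigr)\Bigr\},
\]
computes $F(C)=\smax(C\mid V\setminus C)$.
\end{proof}

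\subsection{A hard case for divide-and-conquer}\label{sec:counter}

The difficulty is to find the components. The algorithm of \citet{rios} starts with groups of nodes, joining $u$ and $v$ if adding $u$ to the parents of $v$ always raises its score. It optimises each group with all other nodes available as parents, merges groups that depend on each other cyclically, and repeats. Each optimisation is a search over \emph{suborders}, which are partial topological orders grown from the parentless end, with rules for pruning them.

However, a proper part of a component may prefer parents in other components. A small example makes these preferences join up.

\begin{theorem}\label{th:counter}
For every $r\ge3$ there is a score-equivalent score on $p=3r$ nodes, with at most two parents per node, whose unique optimum has components of size three. On this score the algorithm of \citet{rios} merges all nodes into one group, and its search then retains at least $2^{p/3}-2$ suborders.
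\end{theorem}
\begin{proof}
Take nodes $a_i,b_i,c_i$ with indices modulo $r$. Give weights to unordered pairs and triples by
\[
\gamma(a_ic_i)=\gamma(b_ic_i)=1,\qquad \gamma(a_ib_ic_i)=2,\qquad \gamma(a_ic_ic_{i+1})=5,
\]
and give all other pairs and triples weight $-4$. Permit all $P$ with $|P|\le2$, and set
\[
\sigma(v,P)=\sum_{\emptyset\ne Q\subseteq P}\gamma(Q\cup\{v\}).
\]
A network collects the weights of its edges, triangles and v-structures, so Markov equivalent networks have equal scores \citep[compare][]{hemmecke}. The empty set scores zero, and every other parent set has a negative score except for the following.
\begin{center}
\begin{tabular}{ll}
\toprule
Node & Parent sets and scores\\
\midrule
$a_i$ & $\{c_i\}:1,\quad\{c_i,c_{i+1}\}:2$\\
$b_i$ & $\{c_i\}:1$\\
$c_i$ & $\{a_i\}:1,\quad\{b_i\}:1,\quad\{a_i,c_{i+1}\}:2,\quad\{a_i,b_i\}:4$\\
\bottomrule
\end{tabular}
\end{center}
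If $c_i$ has parents $\{a_i,b_i\}$, the triple $a_i,b_i,c_i$ scores at most $4$, with equality only if $a_i$ and $b_i$ have no parents. Otherwise it scores at most $3$, because there are no cycles of length two. The unique optimum thus consists of the v-structures $a_i\to c_i\leftarrow b_i$ and has score $4r$.

For any $u\ne v$ there is an $x$ with $\gamma(uvx)=-4$, so adding $u$ to the parent set $\{x\}$ lowers the score of $v$. The initial groups are therefore single nodes. Their unique best parent sets give edges in both directions between $c_i$ and each of $a_i,b_i$, as well as $c_{i+1}\to a_i$. This graph is strongly connected, so all nodes are merged.

Now take a nonempty proper subset of $\{a_1,\dots,a_r\}$, arranged in the numerical order by which the search breaks ties. This suborder scores zero, and it extends the empty suborder or a shorter one of the same kind. It suffices to check that none of these suborders is pruned. In the numbering of \citet{rios}, the rules for this search are of three types.
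\begin{enumerate}
\item Prunings 1--3 and 7 discard a suborder in favour of a rearrangement that scores higher, or that ties and is in numerical order. Here all rearrangements tie and ours is in numerical order.
\item Prunings 4--6 need an unplaced node $h$ whose insertion into the suborder, or into its predecessor, raises the score by at least $s(h\mid V\setminus\{h\})$. For $h=a_i,b_i,c_i$ the increase is at most $0,0,1$, while the required values are $2,1,4$.
\item Prunings 11 and 12 bound the score of the unplaced nodes as in \eqref{eq:bound}, using parts of size at most two. They apply only if the score of the suborder plus this bound is at most the score of some network. Some triple is entirely unplaced, and one of its nodes $a_i,b_i$ is in a different part from $c_i$. Give that node the parent $c_i$, and give all other unplaced nodes their parents in the optimum. No part contains a cycle, so the bound is at least $4r+1$.
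\end{enumerate}
Hence all $2^r-2$ of these suborders are retained.
\end{proof}

\section{Finding the optimum without knowing its components}\label{sec:algorithm}

We will run the recursion of Corollary~\ref{cor:test} on all components at once, without locating any of them. This needs a replacement for the maximum, which must make the right choice separately on each unknown component. It also needs a replacement for the subsets of a component.

\subsection{Splicing two networks}

Suppose that each of two networks on $S$ solves some closed sets. Keeping the one with the higher total score would lose the sets solved only by the other. The following procedure loses none.

\begin{splicing}
Given networks $G_1,G_2$ on $S$, put
\[
w_1(v)=\sigma(v,G_1(v))-\sigma(v,G_2(v)),\qquad w_2(v)=-w_1(v),
\]
and write $w_i(X)=\sum_{v\in X}w_i(v)$. Start with $X_1=X_2=S$.
\begin{enumerate}
\item If $w_1(X_1\cap X_2)=0$, return the parent sets of $G_1$ on $X_1$ and those of $G_2$ on $S\setminus X_1$.
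\item Otherwise choose $\{i,j\}=\{1,2\}$ so that $w_i(X_1\cap X_2)<0$. Among the subsets $X\subseteq X_i$ that are ancestral in $G_i$, let $X'$ be the largest one maximising $w_i(X\cap X_j)$.
\item Replace $X_i$ by $X'$ and go back to step 1.
\end{enumerate}
\end{splicing}

Unions and intersections of ancestral sets are ancestral and the objective is additive, so the union of all maximisers in step 2 is a maximiser. Finding it is the maximum-weight closure problem, which is solved by one minimum cut \citep{picard}, taken with the largest source side. The flow algorithm of \citet{edmonds} uses polynomially many additions, subtractions and comparisons, so it applies to the pairs \eqref{eq:refine}.

\begin{theorem}\label{th:splice}
The splicing algorithm stops after at most $2|S|$ minimum cuts. It returns a network on $S$ which solves every set that is closed in $S$ and solved by $G_1$ or by $G_2$.
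\end{theorem}
\begin{proof}
In step 2 the empty set has value zero and $X_i$ has negative value. Each round therefore shrinks $X_1$ or $X_2$, which bounds the number of rounds. Each $X_i$ stays ancestral in $G_i$.

We claim that $X_i$ always contains every closed set $A$ solved by $G_i$. This holds initially. Suppose that $A\subseteq X_i$ and that $X_i$ is about to be replaced by $X'$. Note that $A$ is ancestral in $G_i$. Divide it into three layers,
\[
A_1=A\cap X',\qquad A_2=(A\setminus X')\cap X_j,\qquad A_3=A\setminus(X'\cup X_j),
\]
and use the parent sets of $G_j$ on $A_2$ and those of $G_i$ on $A_1\cup A_3$.

The parents of $A_1$ lie in $A_1$, since $A$ and $X'$ are both ancestral in $G_i$. The parents of $A_2$ lie in $X_j$, which is disjoint from $A_3$. So no edge leads from a later layer to an earlier one. Within a layer all edges come from one DAG. We have thus formed an assignment on $A$ with parents in $S$. As $G_i$ gives the best such assignment, $w_i(A_2)\ge0$. Consequently
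\[
w_i\bigl((X'\cup A)\cap X_j\bigr)=w_i(X'\cap X_j)+w_i(A_2)\ge w_i(X'\cap X_j).
\]
The set $X'\cup A$ is ancestral in $G_i$ and contained in $X_i$. Since $X'$ is the largest maximiser, $A\subseteq X'$, proving the claim.

The output is acyclic because no edge enters $X_1$ from outside. When the algorithm stops, $G_1$ and $G_2$ have the same refined score on $X_1\cap X_2$, so they agree there. The output therefore agrees with $G_1$ on all of $X_1$ and with $G_2$ on all of $X_2$. The claim completes the proof.
\end{proof}

By splicing a list of networks one after another, we obtain a network that solves every closed set solved by any member of the list.

\subsection{Replacing the power set}

Next we construct a graph whose vertices, called \emph{states}, are labelled by subsets of $V$. Restricted to any $\ell$ nodes, its walks realise every chain of subsets. The ingredients are standard in colour-coding \citep{alon,naor}. The idea of keeping the base at $2$ by taking a product of $\sqrt\ell$ small families, and changing one factor at a time, is from \citet{nederlof}.

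\begin{lemma}\label{lem:states}
For $1\le\ell\le p$ one can construct, in time $2^{\ell+\bigO(\sqrt\ell\log\ell)}p^{\bigO(1)}$, a graph of states $x$ with labels $S(x)\subseteq V$ and the following property. For any distinct nodes $c_1,\dots,c_r$ with $r\le\ell$, there is a walk $x_0,\dots,x_r$ such that
\[
S(x_n)\cap\{c_1,\dots,c_r\}=\{c_1,\dots,c_n\}\qquad(0\le n\le r).
\]
\end{lemma}
\begin{proof}
Put $q=\ell^2$, $m=\lceil\sqrt\ell\rceil$, $b=\lceil\ell/m\rceil$ and $J=\{0,\dots,q-1\}$. Fix a prime $\pi$ with $p<\pi\le2p$. On any set of at most $\ell$ nodes, one of the maps
\[
h(v)=(av\bmod\pi)\bmod q,\qquad 1\le a<\pi,
\]
is injective \citep{fredman}.

We also need a family $\mathcal U$ of subsets of $J$ such that, whenever $K'\subseteq K\subseteq J$ and $|K|\le m$, some $U\in\mathcal U$ has $U\cap K=K'$. It is enough to treat $|K|=m$, which gives at most $(2q)^m$ requirements. A uniformly random subset meets each with probability $2^{-m}$. By the method of conditional expectations we can find a subset that meets at least this fraction of the requirements not yet met. Repeating gives $|\mathcal U|\le2^mm\ln(2q)+1$, in time $(2q)^{\bigO(m)}$.

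A state consists of a map $h$, a partition of $J$ into consecutive, possibly empty, intervals $I_1,\dots,I_b$, and sets $U_1,\dots,U_b\in\mathcal U$. Its label is
\[
h^{-1}\Bigl(\bigcup_{j=1}^b(U_j\cap I_j)\Bigr).
\]
Two states, possibly equal, are adjacent if they have the same map and intervals and differ in at most one $U_j$. Since $mb<\ell+m$, the number of states is at most
\[
2p\,(q+1)^b\,|\mathcal U|^b=\bigO(p)\,2^{\ell+\bigO(\sqrt\ell\log\ell)}.
\]
Each has at most $b|\mathcal U|=2^{\bigO(\sqrt\ell)}$ neighbours, giving the time bound.

Given $C=\{c_1,\dots,c_r\}$, choose $h$ injective on $C$ and intervals that each contain at most $m$ points of $h(C)$. Start with every $U_j$ disjoint from $h(C)\cap I_j$. At step $n$, take the $j$ with $h(c_n)\in I_j$, and replace $U_j$ by a set whose intersection with $h(C)\cap I_j$ is $h(\{c_1,\dots,c_n\})\cap I_j$. This is the required walk.
\end{proof}

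\subsection{Searching all components at once}

We \emph{transfer} a network $D$ on $T$ to another set $S$ as follows. List $S\cap T$ according to a topological order of $D$, parents first, and append $S\setminus T$ in any order. Then give each node its best parent set among the nodes listed before it. The result is a network on $S$.

\begin{lemma}\label{lem:transfer}
Let $A$ and $S$ be as in Lemma~\ref{lem:closed}. If a transfer to $S$ lists the nodes of $A$ in a topological order of $\Gs$, then the resulting network agrees with $\Gs$ on $A$.
\end{lemma}
\begin{proof}
Every node of $A$ can choose its parent set from $\Gs$, so the resulting assignment on $A$ scores at least as much as $\Gs$ does there. Its parents lie in $S$. By Lemma~\ref{lem:closed} and the absence of ties, the two assignments coincide.
\end{proof}

\begin{search}
Given $\ell$, construct the graph of Lemma~\ref{lem:states}.
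\begin{enumerate}
\item For each state $x$, let $D_0(x)$ be the empty network on $S(x)$.
\item For $n=1,\dots,\ell$ and each state $x$, transfer $D_{n-1}(x')$ to $S(x)$ for every neighbour $x'$ of $x$. Splice the results to obtain $D_n(x)$.
\item Transfer every $D_n(x)$ to $V$, splice the results, and return this network.
\end{enumerate}
\end{search}

\begin{theorem}\label{th:search}
The component search takes time $2^{\ell+\bigO(\sqrt\ell\log\ell)}p^{\bigO(1)}$. Its output agrees with $\Gs$ on every component of $\Gs$ with at most $\ell$ nodes, however large the other components are.
\end{theorem}
\begin{proof}
There are $\bigO(\ell)$ transfers and splices for each state and each edge of the state graph. Each takes polynomial time, which gives the time bound.

Let $C$ be a component with $r\le\ell$ nodes, listed as $c_1,\dots,c_r$ in a topological order of $\Gs$. Put $A_n=\{c_1,\dots,c_n\}$, and take the walk $x_0,\dots,x_r$ from Lemma~\ref{lem:states}. By Lemma~\ref{lem:closed}, $A_n$ is closed in $S(x_n)$, and solving it means agreeing with $\Gs$ on it.

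We show by induction that $D_n(x_n)$ solves $A_n$. There is nothing to prove for $n=0$. In the transfer of $D_{n-1}(x_{n-1})$ to $S(x_n)$, the set $A_{n-1}$ lies in both labels. By induction it is listed in a topological order of $\Gs$. The node $c_n$ lies in $S(x_n)\setminus S(x_{n-1})$, so it is listed after $A_{n-1}$. The transferred network solves $A_n$ by Lemma~\ref{lem:transfer}, and then so does $D_n(x_n)$ by Theorem~\ref{th:splice}.

Finally, $C$ is closed in $V$. The transfer of $D_r(x_r)$ to $V$ solves $C$ by Lemma~\ref{lem:transfer}, and the splices in step 3 preserve this.
\end{proof}

\begin{theorem}\label{th:main}
There is a deterministic exact algorithm which, without being given $k=\kappa(\Gs)$, finds $\Gs$ and certifies its optimality in time
\[
2^{k+\bigO(\sqrt k\log k)}\,p^{\bigO(1)}.
\]
\end{theorem}
\begin{proof}
Run the component search for $\ell=1,2,\dots$. Whenever its output $G$ has $\kappa(G)\le\ell$, apply the test of Corollary~\ref{cor:test}, and stop if it succeeds. Only $\Gs$ passes the test, and by Theorem~\ref{th:search} we stop no later than $\ell=k$.
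\end{proof}

In particular, components of at most $c\log_2p$ nodes give time $p^{c+\bigO(1)}$.

\section{The limits of polynomial discovery}\label{sec:limits}

One might hope to certify a large component quickly if it has a simple shape. We show that no shape guarantees this.

\subsection{Hiding a rival network}

We make a prescribed DAG compete with the solutions of an arbitrary second discovery problem. The scores are chosen so that a whole component must switch to the rival if any part of it does. Write $\opt(\tau)$ for the optimal network score under local scores $\tau$.

\begin{lemma}\label{lem:rival}
Let $G$ be a DAG on $V$ with a component $C$ of $k\ge2$ nodes. There is a set $W_0\subseteq C$ with $|W_0|\ge k/3$, and $|W_0|=k-1$ if $C$ has one sink, for which the following holds. Given $W\subseteq W_0$, local scores $\tau$ on $W$ with values in $[0,B]$, and $t\ge0$, one can define local scores $\sigma$ on $V$ such that $G$ is the unique optimum if $\opt(\tau)<t$, and $G$ is not optimal if $\opt(\tau)>t$.
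\end{lemma}
\begin{proof}
\emph{The rival edges.} Let $Z$ be the set of sinks in $C$, and let $Y=C\setminus Z$. Fix one child of each $y\in Y$. Following these children from $v\in C$ leads to a sink $z(v)$, and the classes $T_z=\{v:z(v)=z\}$ partition $C$. Contract each class to a point, choose a spanning tree of the resulting connected graph, and root it.

Each tree edge is an edge $y\to v$ of $G$ between two classes. Call it \emph{upward} if the class of $v$ is nearer the root, and \emph{downward} otherwise. A node $y$ is the tail of at most one upward edge. Let $L(y)$ consist of the sinks $z(v)$ for the downward edges $y\to v$. These sets are pairwise disjoint. Arrange each nonempty $L(y)$ as a binary tree with at least half its nodes being leaves, and direct its edges towards its root.

For $z\in Z$, let $R(z)$ be its set of parents in these binary trees, or the empty set if it belongs to none. For $y\in Y$, let $R(y)$ consist of $z(y)$, the root of $L(y)$ if there is one, and $z(v)$ if there is an upward edge $y\to v$. Then $R$ is a DAG on $C$ with $R(v)\subseteq Z$ and $|R(v)|\le3$.

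Let $W_0$ be the larger of $Y$ and $Z_0=\{z\in Z:R(z)=\emptyset\}$. Since $|Z_0|\ge|Z|/2$, it has the stated size. In $R$ the nodes of $Y$ have no children and those of $Z_0$ have no parents, so no directed path of $R$ joins two nodes of $W_0$.

\emph{The scores.} Call $(y,z)\in Y\times Z$ a \emph{link} if $z\in R(y)\cup L(y)$. The links are the pairs $(y,z(y))$, together with the pairs $(y,z(v))$ for tree edges $y\to v$. They connect $C$, and for each link $(y,z)$ the node $y$ has a child in $T_z$ under $G$. Let $N$ be the number of links and $d(v)$ the number containing $v$. Fix $z_0\in Z$ and put $M=t+kB+1$.

Extend $\tau$ to $C\setminus W$ by permitting only the empty set, with score zero. Each $v\in C$ has two modes, with the following parent sets and scores:
\[
\begin{aligned}
&\text{original:}&\sigma(v,G(v))&=M\,d(v)\,\mathbf 1[v\in Z]+t\,\mathbf 1[v=z_0],\\
&\text{rival:}&\sigma(v,R(v)\cup Q)&=M\,d(v)\,\mathbf 1[v\in Y]+\tau(v,Q),
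\end{aligned}
\]
where $Q$ ranges over the sets permitted by $\tau$. These parent sets are all different. Indeed, $R(v)\cap W=\emptyset$ for $v\in W$. For $y\in Y$ the rival sets contain a sink and $G(y)$ does not. For $z\in Z$ the rival sets lie in $Z$, while $G(z)$ is a nonempty subset of $Y$.

For $v\notin C$, permit $G(v)$ with score zero. At every node where the empty set has not yet been listed, give it score $-M(2N+1)$. Nothing else is permitted. A network using one of these last entries has a negative score, while $G$ scores $MN+t$. So we need only consider networks that agree with $G$ outside $C$ and have every node of $C$ in one of the two modes.

\emph{No link $(y,z)$ has $y$ rival and $z$ original.} Suppose that a sink $z$ is original. Then every other node $v\in T_z$ is original and is an ancestor of $z$. This follows by induction backwards along the fixed children: the child of $v$ is original and is $z$ or an ancestor of $z$, so $v$ is an ancestor of $z$ and cannot have $z$ as a parent. Hence every $y$ linked to $z$ is an ancestor of $z$, having a child in $T_z$.

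By acyclicity, a sink that is linked to $y$ and is an ancestor of $y$ must therefore be rival. If $y$ is rival, this applies to all of $R(y)$. It then applies to all of $L(y)$, working from the root of the binary tree to its leaves. Thus all sinks linked to $y$ are rival.

\emph{Comparing the scores.} A link $(y,z)$ contributes $M$ if $y$ is rival and $M$ if $z$ is original. We have just shown that it cannot contribute twice, and it contributes once exactly when its ends have the same mode. As the links connect $C$, a network using both modes scores at most $M(N-1)+t+kB<MN$.

If all nodes of $C$ are original, the network is $G$ and scores $MN+t$. If all are rival, the edges on $C$ are those of $R$ together with those given by the sets $Q$. Since no path of $R$ joins two nodes of $W$, their union is acyclic exactly when the sets $Q$ form a network on $W$. The best score in this case is $MN+\opt(\tau)$, and the lemma follows.
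\end{proof}

\subsection{Lower bounds for every shape}

\begin{theorem}\label{th:queries}
Let $G$ be any DAG with a component of $k\ge2$ nodes. There is a score with unique optimum $G$ on which every deterministic exact algorithm makes at least $n2^{n-1}$ queries, where $n\ge k/3$. If the component has one sink, we may take $n=k-1$.
\end{theorem}
\begin{proof}
Use the construction of Lemma~\ref{lem:rival} with $W=W_0$ and $n=|W|$. Let $\tau(v,Q)=2|Q|$ for all $Q\subseteq W\setminus\{v\}$, and take $B=2n$ and $t=n(n-1)+\tfrac12$. Then $\opt(\tau)=n(n-1)$, so $G$ is the unique optimum.

For each of the $n2^{n-1}$ pairs $(v,Q)$, consider the modified input in which $\tau(v,Q)$ is raised by one. A complete DAG on $W$ in which $v$ has parents $Q$ now scores more than $t$, so $G$ is not optimal for this input.

The modification can affect only queries $s(v\mid S)$ with $R(v)\cup Q\subseteq S$. Among these it can affect only those with $S\cap W=Q$, since otherwise $R(v)\cup(S\cap W)$ still scores higher than $R(v)\cup Q$. Each query therefore detects at most one modification. An algorithm making fewer than $n2^{n-1}$ queries receives the same answers on some modified input, and wrongly returns $G$ there.
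\end{proof}

A directed path on $k=p$ nodes thus requires $(k-1)2^{k-2}$ queries, so the base $2$ in Theorem~\ref{th:main} cannot be lowered. The two theorems together answer our question.

\begin{corollary}\label{cor:dichotomy}
Let $\mathcal K$ be any class of DAGs. There is a deterministic exact algorithm that takes polynomial time whenever $\Gs\in\mathcal K$ if and only if the members of $\mathcal K$ on $p$ nodes have components of size $\bigO(\log p)$.
\end{corollary}
\begin{proof}
Theorem~\ref{th:main} gives sufficiency. Conversely, a bound of $p^c$ queries implies $2^{\kappa(G)/3-1}\le p^c$ for all $G\in\mathcal K$ with $\kappa(G)\ge2$, by Theorem~\ref{th:queries}.
\end{proof}

The obstacle remains when an algorithm can read all the scores. The exponential time hypothesis (ETH) states that for some $\delta>0$, satisfiability of 3-CNF formulas on $n$ variables cannot be decided in time $\bigO(2^{\delta n})$. It implies that the independent set problem on graphs with $n$ vertices and maximum degree three cannot be solved in time $2^{o(n)}$ \citep{impagliazzo,johnson}.

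\begin{theorem}\label{th:eth}
For each $p$, let $G_p$ be a DAG on $p$ nodes that can be constructed in time polynomial in $p$, and suppose that $\kappa(G_p)/\log p\to\infty$. Under ETH, no exact algorithm for explicit score tables takes polynomial time on all tables whose unique optimum is one of the $G_p$. This holds even for tables with at most four parent sets per node, each of which is either the node's parent set in $G_p$ or has at most six members.
\end{theorem}
\begin{proof}
Suppose there is such an algorithm. Let $\Gamma$ be a graph on $n$ vertices with maximum degree three and, without loss of generality, no isolated vertices. We decide whether it has an independent set of size $j$, where $1\le j\le n$.

Find the least $p$ with $\kappa(G_p)\ge3n$. Since $\kappa(G_{p-1})<3n$, we have $p=2^{o(n)}$. Apply Lemma~\ref{lem:rival} to a largest component of $G_p$, identifying the vertices of $\Gamma$ with a set $W\subseteq W_0$. Let $\tau$ permit two parent sets for each vertex: the empty set with score zero, and its neighbourhood in $\Gamma$ with score one. A choice of these sets is acyclic exactly when the vertices scoring one are independent. So $\opt(\tau)$ is the independence number of $\Gamma$.

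Take $B=1$ and $t=j-\tfrac12$. The resulting table has the stated form and can be built in time $p^{\bigO(1)}$. Run the algorithm on it, stopping when its polynomial time allowance is used up. If there is no independent set of size $j$, then $G_p$ is the unique optimum and is returned in time. Otherwise $G_p$ is not optimal and is never returned. This decides the instance in time $p^{\bigO(1)}=2^{o(n)}$, contradicting ETH.
\end{proof}

\section{Discussion}\label{sec:discussion}

For general decomposable scores, the worst-case cost of exact discovery with a given optimum is $2^{\Theta(k)}$ up to polynomial factors, where $k$ is the size of its largest component. The logarithmic condition put forward by \citet{rios} is therefore the right one, although it needs a different algorithm, and no larger class of optima can replace it. Their result for matchings is not affected by Theorem~\ref{th:counter}.

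Comparison with restricted searches shows that the two kinds of guarantee can point in opposite directions. The best tree is easy to find \citep{chow}, but certifying any prescribed spanning tree as the overall optimum can take exponentially many queries. The best network with components of size three is NP-hard to find \citep{gruttemeier}, but it can be found and certified in polynomial time if it is the unique overall optimum. The earlier use of colour-coding by \citet{gruttemeier} is exponential in the total number of edges. Splicing lets us pay for one component only, however many there are.

Splicing has relatives in other fields. Closed sets resemble autarkies in satisfiability \citep{monien} and persistent partial solutions in quadratic optimisation \citep{hammer}. Combining two solutions by graph cuts is the idea behind fusion moves for Markov random fields \citep{lempitsky}. What Theorem~\ref{th:splice} adds is that the solved closed sets of both inputs can be preserved under the global constraint of acyclicity.

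Our results have three limitations. The lower bounds use constructed decomposable scores, so particular scores or statistical assumptions may allow larger components. When optima with different skeletons tie, our bound refers to the one selected by \eqref{eq:refine}, which need not have the smallest components. Finally, the algorithm has not been implemented, and its lower-order factors are large. Splicing by itself is inexpensive, however. Applied to the outputs of any collection of heuristic searches, it returns a single network that is correct on every component of $\Gs$ on which at least one search was correct.

\end{document}
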